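# UNLIMITED MARKOV CHAIN-OF-THOUGHT SAVES EXACTLY HALF THE LAYERS OF A LINEAR TRANSFORMER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent study of in-context linear regression shows that, given a scratchpad, a looped linear attention layer (implicit chain-of-thought, CoT) can simulate autoregressive generation (explicit CoT). We prove that the converse is false, and we measure the failure exactly. As in that study, the models use linear attention only, and each generated token depends only on the context and the previous token. We allow any width, any fixed prompt and any number of steps. With $\ell$ layers and $h$ heads, explicit CoT then computes exactly the polynomials of the data Gram matrix whose Young diagrams have at most $r$ boxes in row $2r+1$, where $2r+1=(2h+1)^\ell$. It follows that one-head explicit CoT simulates every $L$-loop model if and only if $\ell\ge\lceil L/2\rceil$, provided the examples have dimension at least $3^{\lfloor L/2\rfloor}$. The lower bound also excludes arbitrarily accurate approximation. For $d$-dimensional Gaussian regression with two possible noise levels and at least $d+1$ examples, explicit CoT can approach the Bayes risk if and only if $(2h+1)^\ell\ge d+2$. One looped head with a prompt can always approach it.

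## 1 INTRODUCTION

A transformer can extend its computation by generating tokens, which is called explicit CoT, or by looping a layer over the whole sequence, which is called implicit CoT (Saunshi et al., 2025). Anonymous (2027) compares the two for linear self-attention on in-context regression. There, each paradigm fails on one of two tasks, and both failures disappear once extra rows, called a scratchpad, are added to the tokens. Theorem 5.2 of that paper also shows that implicit CoT with a scratchpad simulates every single-layer explicit CoT model.

One might conclude that a large scratchpad makes the two paradigms interchangeable, at least if explicit CoT may take many more steps. Counting degrees does not rule this out. The output of $L$ loops has degree at most $(3^L-1)/2$ in the data Gram matrix, and explicit CoT reaches any degree by running longer.

We show that there is a second obstruction, which neither steps nor scratchpad can remove. Explicit CoT applies the same linear map at every step. Unless the model has enough layers or heads, this forces all of its outputs to satisfy one fixed differential equation. The obstruction gives the exact thresholds in Table 1.

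Table 1: Explicit CoT with $\ell$ linear attention layers of $h$ heads under the Markov mask. Width, prompt and number of steps are unrestricted. The first two rows assume $d+1\ge 3^{\lfloor L/2\rfloor}$. The last two assume at least $d+1$ examples.

| Goal | Achievable if and only if |
|---|---|
| Simulate every $L$-loop model, with $h=1$ | $\ell\ge\lceil L/2\rceil$ |
| Simulate every $L$-loop model, for even $L$ | $(2h+1)^\ell\ge 3^{L/2}$ |
| Compute every polynomial of the Gram matrix | $(2h+1)^\ell\ge d+2$ |
| Approach the Bayes risk with two noise levels | $(2h+1)^\ell\ge d+2$ |
| Approach the Bayes risk with one noise level | always |

Our contributions, all for the model of Section 2, are the following.

- We characterize the functions that explicit CoT computes. Depth and heads enter only through the number $(2h+1)^\ell$ (Theorem 3.1).
- We determine the one-head depth needed to simulate $L$ loops. The hard instance uses one head and no prompt. Three loops already defeat the single-layer explicit model of Anonymous (2027), whatever its scratchpad (Theorem 4.1).
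- We show that the same obstruction separates the paradigms on regression with an unknown noise level (Theorem 5.1).

## 2 PRELIMINARIES

**Input.** The examples are $z_i=(x_i,y_i)\in\mathbb R^n$ for $i\le N$, where $n=d+1$. Their Gram matrix is $H=\sum_i z_iz_i^\top\in\mathrm{Sym}_n$. A vector $w$ holds any further input, such as $(\beta_0,1)$ for weight prediction or $x_q$ for query prediction. We take $w=1$ when there is none. The input matrix is
$$Z_0=[\,Az_1,\dots,Az_N,\ P,\ Bw\,].$$
The matrices $A,B,P$ are parameters with $D$ rows. The width $D$ is arbitrary, which allows any scratchpad. The columns of $P$ form a fixed, possibly empty, *prompt*. The examples and the prompt together form the *context*.

**Model.** A layer with $h$ heads is
$$f(Z)=Z+\sum_{i=1}^h V_iZ\cdot\mathrm{Mask}(Z)^\top W_iZ,$$
where the *Markov mask* sets every column outside the context to zero. If $G$ is the Gram matrix of the context columns, the layer multiplies each column by $\Theta$ and updates $G$ according to
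$$\Theta=I+\sum_i V_iGW_i,\qquad G\mapsto\Theta G\Theta^\top.\tag{1}$$
Initially $G=AHA^\top+PP^\top$.

*Implicit CoT* applies one layer $L$ times. *Explicit CoT* passes the sequence through $\ell$ layers with separate weights, appends the last output column to the original sequence, and repeats this $T$ times. Both return a linear readout of the final column. The output is therefore $Q(H)w$ for a matrix $Q$ of polynomials, and we say that the model *computes* $Q$. The models of Anonymous (2027) have $\ell=h=1$ and no prompt.

We define the *capacity* $r$ of an explicit model by
$$2r+1=(2h+1)^\ell.$$

**Data.** Whenever an expectation appears, we assume $N\ge d+1$ and the following distribution. The weight $\beta$ and the covariates $x_i$ are independent $N(0,I_d)$ vectors, and $y_i=\beta^\top x_i+\xi_i$ with independent $\xi_i\sim N(0,\sigma^2)$. The variance $\sigma^2$ is drawn once per sequence, uniformly from two values $0<s_1\le s_2$. The case $s_1=s_2$ is ordinary noisy regression.

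**Polynomials.** Let $\det_k$ be the leading $k\times k$ minor of $H$. For a partition $\lambda$ with at most $n$ rows, let $\Delta_\lambda$ be the product of $\det_k$ over the column lengths $k$ of its Young diagram. Let $\mathcal P_\lambda$ be the span of the polynomials $\Delta_\lambda(g^\top Hg)$ for $g\in GL_n$. The polynomial ring on $\mathrm{Sym}_n$ is the direct sum of these spaces (Lemma D.3). We write $\partial$ for the symmetric matrix of operators $\frac12(1+\delta_{ij})\,\partial/\partial H_{ij}$.

## 3 EXPRESSIVITY OF EXPLICIT COT

### 3.1 CHARACTERIZATION

**Theorem 3.1.** *Fix $\ell,h\ge1$, and let $r$ be the capacity. For a polynomial matrix $Q$, the following are equivalent.*

*(a) Explicit CoT with $\ell$ layers and $h$ heads computes $Q$ for some width, prompt and number of steps.*

*(b) Each entry of $Q$ is a linear combination of products $p(U^\top HU)\,\mu_1(H)\cdots\mu_r(H)$. Here $U\in\mathbb R^{n\times 2r}$, $p$ is a polynomial, and each $\mu_i$ is a minor of $H$ or the constant $1$.*

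*(c) Each entry of $Q$ lies in*
$$\mathcal E_r=\bigoplus_{\lambda:\ \lambda_{2r+1}\le r}\mathcal P_\lambda .$$

In particular, every polynomial can be computed exactly when $2r\ge n$.

### 3.2 A BOTTLENECK THAT NO SCRATCHPAD REMOVES

The lower bounds use the following consequence.

**Theorem 3.2.** *If $2r+1\le k\le n$ and $m\ge r+1$, then $\det_k(\partial)^m f=0$ for every $f\in\mathcal E_r$.*

For one layer and one head, this says that $\det_3(\partial)^2f=0$. Such a model can compute the determinant of a $3\times3$ block of $H$. It can never compute the square of that determinant, or the monomial $(H_{11}H_{22}H_{33})^2$. The equation does not depend on the weights, the width or $T$, so it also constrains limits of models.

## 4 SIMULATING IMPLICIT COT

### 4.1 HALF THE DEPTH

**Theorem 4.1.** *(i) If $(2h+1)^\ell\ge3^{L/2}$, then explicit CoT with $\ell$ layers, $h$ heads and a prompt exactly simulates every $L$-loop model. The simulated model may have any number of heads, and even different weights in each loop.*

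*(ii) Let $L\ge3$ and $n\ge3^{\lfloor L/2\rfloor}$. There is a one-head, $L$-loop model of width $(L+1)n$, with no prompt and with scalar output $f$, that has the following property. Suppose that $(2h+1)^\ell<3^{L/2}$ if $L$ is even, or that $(2h+1)^\ell\le3^{(L-1)/2}$ if $L$ is odd. Then*
$$\inf_g\ \mathbb E\,(f-g)^2>0,$$
*where $g$ ranges over the outputs of all explicit models with $\ell$ layers and $h$ heads. The same holds for Lebesgue-almost every choice of the looped model's parameters.*

For $h=1$, the two parts meet at $\ell=\lceil L/2\rceil$. For $\ell=1$ and even $L$, they show that the number of heads needed is exactly $(3^{L/2}-1)/2$.

The factor of two has a simple source. To leave $\mathcal E_r$, a diagram must be both tall and wide, so it needs about $2r^2$ boxes. Each loop can triple the number of boxes. Our construction spends half of the loops tripling the height and the other half tripling the width.

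### 4.2 ONE LOOPED HEAD IS UNIVERSAL

Implicit CoT can rewrite its prompt, so it can apply a different map at each step.

**Theorem 4.2.** *Every polynomial matrix $Q$ is computed by implicit CoT with one head, for some width, prompt and number of loops.*

As a result, the gap between the paradigms can be essentially total.

**Corollary 4.3.** *Let $(2h+1)^\ell\le d+1$ and $\epsilon>0$. Some one-head implicit model with a prompt has a scalar output $f\neq0$ such that $\mathbb E(f-g)^2\ge(1-\epsilon)\,\mathbb Ef^2$ for every explicit output $g$ with $\ell$ layers and $h$ heads.*

## 5 IN-CONTEXT REGRESSION WITH TWO NOISE LEVELS

The *excess risk* of a model is its mean squared error minus that of the Bayes predictor. We consider weight prediction, with $w=1$ and target $\beta$. We also consider query prediction, with an independent $w=x_q\sim N(0,I_d)$ and target $\beta^\top x_q$. Infima below are over all weights, widths, prompts and numbers of steps or loops.

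**Theorem 5.1.** *Let $N\ge d+1$. The following statements hold for both tasks.*

*(i) If $s_1<s_2$, the infimum of the excess risk of explicit CoT with $\ell$ layers and $h$ heads is zero if and only if $(2h+1)^\ell\ge d+2$.*

*(ii) If $s_1=s_2$, this infimum is zero for all $\ell,h\ge1$.*

*(iii) For one-head implicit CoT, the infimum is zero in both cases.*

Thus a second noise level raises the number of heads that a single explicit layer needs from $1$ to $\lceil(d+1)/2\rceil$.

## 6 CONCLUSION AND LIMITATION

With unlimited scratchpad and time, Markov explicit CoT in linear attention is still limited by the number $(2h+1)^\ell$. The simulation of explicit by implicit CoT in Anonymous (2027) therefore has no converse at fixed depth and number of heads.

Our lower bounds rely on the Markov mask, on a linear embedding of the examples, and on the absence of softmax, normalization and nonlinear feed-forward blocks. They do not cover models that attend to earlier generated tokens. The positive gaps in Theorems 4.1 and 5.1 are uniform in width and time, but we do not estimate their size. Our simulations use a prompt, which Anonymous (2027) does not, and their width and length can be very large. We make no claim about training.

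## REFERENCES

Y. Alexandr, H. Duan, and G. Montúfar. Algebraic invariants of lightning self-attention. arXiv:2604.15632, 2026.

T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

Anonymous. A comparative study of in-context linear regression by transformers with chain-of-thought. Submitted to ICLR, 2027.

Y. Bai, F. Chen, H. Wang, C. Xiong, and S. Mei. Transformers as statisticians. *NeurIPS*, 2023.

A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Adv. Math.*, 64, 1987.

J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford, 1994.

K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, and S. Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.

A. Giannou et al. Looped transformers as programmable computers. *ICML*, 2023.

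R. Goodman and N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.

N. Henry, G. L. Marchetti, and K. Kohn. Geometry of lightning self-attention. arXiv:2408.17221, 2024.

J. Huang, Z. Wang, and J. D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. arXiv:2502.21212, 2025.

Y. Levine, N. Wies, O. Sharir, H. Bata, and A. Shashua. The depth-to-width interplay in self-attention. arXiv:2006.12467, 2020.

Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford, 1995.

W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.

N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.

N. Saunshi, N. Dikkala, Z. Li, S. Kumar, and S. Reddi. Reasoning with latent thoughts. *ICLR*, 2025.

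R. Stanley. Some combinatorial properties of Jack symmetric functions. *Adv. Math.*, 77, 1989.

K. Takanami and C. Pehlevan. An asymptotic theory of chain-of-thought in in-context learning. arXiv:2606.03217, 2026.

M. Vladymyrov, J. von Oswald, M. Sandler, and R. Ge. Linear transformers are versatile in-context learners. *NeurIPS*, 2024.

K. Xu and I. Sato. A formal comparison between chain of thought and latent thought. *ICML*, 2026.

H. Zhang. Chain-of-thought and compressed looped transformers: A memory-budget separation. arXiv:2605.30757, 2026.

K. Zhou, J. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

K. Zhou and P. Lu. Internalizing chain-of-thought into looped transformers. arXiv:2610.25998, 2026.

## A RELATED WORKS

**Chain-of-thought and looping.** Saunshi et al. (2025), Zhou & Lu (2026) and Anonymous (2027) simulate generated tokens by loops. Xu & Sato (2026) separate the paradigms at polylogarithmically many iterations, under circuit complexity assumptions. Zhang (2026) gives a conditional separation in the other direction, for loops with little memory. Our separation concerns a narrower architecture, but it is unconditional and holds for any number of steps and any width. It contrasts with nonlinear decoders that attend to their full history, for which long CoT gives general computation (Merrill & Sabharwal, 2024; Li et al., 2024).

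**In-context regression.** Huang et al. (2025) and Takanami & Pehlevan (2026) analyze explicit CoT for weight prediction. The mixed-noise task comes from Bai et al. (2023). Vladymyrov et al. (2024) solve a version with two noise levels using two linear layers as $N\to\infty$. Theorem 5.1 concerns the exact Bayes risk at fixed $N$.

**Algebraic methods.** The tripling of degree with each layer is well known (Levine et al., 2020), and degree arguments give depth lower bounds without CoT (Gatmiry et al., 2024). Henry et al. (2024) and Alexandr et al. (2026) study the function spaces of linear attention networks of fixed size. We are not aware of an earlier exact description for unlimited CoT.

Several of our tools are classical. Isolating a repeated matrix block inside a linear system is standard in robust control (Zhou et al., 1996). Diagrams that avoid a given box are the hooks of Berele & Regev (1987). The condition $\lambda_3\le1$ also governs the expansion of power sums in zonal polynomials (Stanley, 1989). Theorem 4.2 combines algebraic branching programs (Nisan, 1991) with the idea of storing a program in the input (Giannou et al., 2023).

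## B EXPRESSIVITY

### B.1 TIME-INVARIANT RECURSIONS

Let $M$ be a square matrix whose entries are polynomials in $H$. Define $\mathcal T(M)$ as the span of $1$ and of all $\operatorname{tr}\,(MK)^j$, where $j\ge1$ and $K$ is a constant matrix.

**Lemma B.1.** *A polynomial matrix has the form $C(F+UMU')^TB$, for some $T\ge1$ and constant matrices $C,F,U,U',B$, if and only if its entries lie in $\mathcal T(M)$. In particular, $\mathcal T(M_0+UMU')\subseteq\mathcal T(M)$ for constant $M_0,U,U'$.*

*Proof.* We may treat the entries of $M$ as indeterminates. For fixed $j\ge0$, the polynomials $\operatorname{tr}(MK)^{j+1}$ and $c^\top(MK)^jMb$ span the same finite-dimensional space. Indeed, a trace is a sum of $c^\top(MK)^jMb$ terms. Conversely, differentiating the trace with respect to $K$ in the direction $bc^\top$ gives $(j+1)\,c^\top(MK)^jMb$.

*Only if.* For small $z$, put $R=(I-zF)^{-1}$ and $K=zU'RU$. Then
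$$\sum_{t\ge0}z^t(F+UMU')^t=R+\sum_{j\ge0}zRU(MK)^jMU'R .$$
So the degree-$(j+1)$ part of an entry of $C(F+UMU')^TB$ is a Taylor coefficient of a function of $z$ with values in the space above. It therefore lies in that space.

*If.* Write the matrix as $C_0+\sum_{i=1}^J C_i(MK_i)^{j_i}MB_i$. Set
$$\rho=2+\max_i j_i,\qquad \alpha_i=\rho^{J+i},\qquad \tau_i=\rho^{2J+2}+\rho^i .$$
Let $v_t=0$ for $t\le0$, and for $t\ge1$ let
$$v_t=M\Big(\sum_i\mathbf 1[t=\alpha_i]\,B_iw+\sum_iK_iv_{t-\tau_i}\Big).$$
Then $v_t$ is the sum of $MK_{k_u}\cdots MK_{k_1}MB_{i'}w$ over all solutions of $\alpha_{i'}+\tau_{k_1}+\dots+\tau_{k_u}=t$.

Take $t=t_i:=\alpha_i+j_i\tau_i$. Since $t_i<(j_i+1)\rho^{2J+2}$, every solution has $u\le j_i<\rho$. The sum therefore has no carries in base $\rho$. Comparing digits gives $i'=i$, $u=j_i$ and $k_1=\dots=k_u=i$. Hence $v_{t_i}=(MK_i)^{j_i}MB_iw$.

Let $T=\max_i t_i$. Use a state that stores $w$, the last $T$ values of $v$, and a shift register initially loaded with the pending inputs $B_iw$. This state evolves by a fixed matrix $F+UMU'$. At time $T$, the vector $C_0w+\sum_iC_iv_{t_i}$ is a linear function of it.

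The last claim follows because $\operatorname{tr}((M_0+UMU')K)^j$ is a sum of entries of $(M_0K+UMU'K)^j$. □

**Lemma B.2.** *$\mathcal T(H^{\oplus r})$ equals the span in Theorem 3.1(b), and both equal $\mathcal E_r$.*

*Proof.* First let $M$ be a matrix of indeterminates. The span of the polynomials $\operatorname{tr}(MK)^j$ is the module generated by $\operatorname{tr}M^j$ under $M\mapsto gMg'$. By Lemma D.1, it is the sum of the spaces $\mathcal M_\lambda$ over all hooks $\lambda$ of size $j$. By Lemma D.2, these hooks are exactly the constituents of $\bigoplus_{a+b=j}\mathrm{Sym}^a\otimes\Lambda^b$. The matrix coefficients of that representation are spanned by the products of $(u^\top Mv)^a$ with a $b\times b$ minor of $M$.

Now put $M=H^{\oplus r}$. Up to sign, its nonzero minors are the products of $r$ minors of $H$, with empty minors allowed. Also $u^\top Mv=\sum_{i\le r}u_i^\top Hv_i$, which is a function of $U^\top HU$ for $U=[u_1,v_1,\dots,u_r,v_r]$. So $\mathcal T(H^{\oplus r})$ is contained in the span in (b).

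For the reverse inclusion, fix $U$ and let $Y=\sum_{i\le r}(a_ia_i^\top-b_ib_i^\top)\in\mathrm{Sym}_{2r}$. Then
$$\operatorname{tr}(YU^\top HU)=\sum_{i\le r}(Ua_i+Ub_i)^\top H(Ua_i-Ub_i).$$
These $Y$ include the open set of matrices of signature $(r,r)$. Powers of the corresponding linear forms therefore span all polynomials in $U^\top HU$. This proves the first equality. Call the common space $\mathcal S$. It is $GL_n$-invariant, so it is a sum of spaces $\mathcal P_\lambda$.

*$\mathcal S\subseteq\mathcal E_r$.* A monomial in the entries of $U^\top HU$ is equivariant and homogeneous in each of the $2r$ columns of $U$. As $U$ varies, it therefore spans a quotient of a tensor product of $2r$ symmetric powers. The $j\times j$ minors of $H$ span a quotient of $\Lambda^j\otimes\Lambda^j$. So every constituent of $\mathcal S$ occurs in a tensor product of $2r$ symmetric powers and $2r$ exterior powers. By Lemma D.2, the symmetric powers fill at most $2r$ rows, and each exterior power adds at most one box to row $2r+1$. Since $\mathcal P_\lambda$ has highest weight $2\lambda$, we get $2\lambda_{2r+1}\le2r$.

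*$\mathcal E_r\subseteq\mathcal S$.* This is clear from (b) if $n\le2r$. Otherwise let $\lambda_{2r+1}\le r$, and obtain $f$ from $\Delta_\lambda$ by setting $H_{ij}=0$ for $i\le2r<j$. Each factor $\det_k$ with $k>2r$ becomes $\det_{2r}$ times one minor, and there are at most $r$ such factors. Hence $f\in\mathcal S$. By (2) in Lemma D.3, $\langle\Delta_\lambda,f\rangle>0$. So $\mathcal S$ is not orthogonal to $\mathcal P_\lambda$, and it must contain $\mathcal P_\lambda$. □

The next lemma will show that one head in an early layer supplies two more copies of a Gram matrix.

**Lemma B.3.** *Let $\Xi(\Gamma)=\begin{bmatrix}I&\Gamma\\ \Gamma&\Gamma^2\end{bmatrix}$. For all square polynomial matrices $M'$ and $\Gamma$,*
$$\mathcal T(M'\oplus\Gamma\oplus\Gamma)\subseteq\mathcal T(M'\oplus\Xi(\Gamma)).$$

*Proof.* Put
$$Y=M'\oplus\begin{bmatrix}0&\Gamma\\ \Gamma&0\end{bmatrix},\qquad E=0\oplus\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad X=Y+YEY=(M'\oplus\Xi(\Gamma))-E .$$
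By the last claim of Lemma B.1, it suffices to prove $\mathcal T(Y)\subseteq\mathcal T(X)$.

We have $EYE=EXE=0$ and $XE=YE$. Hence
$$(I+YE)(I-tYK)=I-X(tK-E).$$
The matrix $YE$ is nilpotent, so $\det(I+YE)=1$. For fixed $H$ and small $t$, the spectral radius of $X(tK-E)$ is small, because this matrix is nilpotent at $t=0$. Taking log-determinants gives
$$\sum_{j\ge1}\frac{t^j}{j}\operatorname{tr}(YK)^j=\sum_{u\ge1}\frac1u\operatorname{tr}\big(X(tK-E)\big)^u ,$$
uniformly for small complex $t$. If $u>2j$, the coefficient of $t^j$ in the $u$-th term vanishes, since each cyclic word in it contains $EXE$. Thus $\operatorname{tr}(YK)^j$ is a finite linear combination of coefficients of the polynomials $t\mapsto\operatorname{tr}(X(tK-E))^u$. By interpolation, those coefficients lie in $\mathcal T(X)$. □

### B.2 EXPLICIT COT

*Proof of Theorem 3.1.* Lemma B.2 gives (b) ⇔ (c).

*(a) ⇒ (c).* Context tokens never attend to generated tokens. So the matrices $G_l$ and $\Theta_l$ of (1), at layers $l=0,\dots,\ell-1$, are the same at every step. Writing $\Theta=\Theta_{\ell-1}\cdots\Theta_0$, the model computes $C\Theta^TB$.

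Count the multiplications of a vector by $H$ that are needed to apply these matrices, when constant linear maps are free. Applying $G_0$ takes one. If $G_l$ takes $o$, then $\Theta_l$ and $\Theta_l^\top$ each take $ho$, and $G_{l+1}$ takes $(2h+1)o$. So $\Theta$ takes $h\sum_{l<\ell}(2h+1)^l=r$.

By carrying all intermediate vectors along, we can write $\Theta=\Psi_r\cdots\Psi_1$ with rectangular factors $\Psi_j=F_j+U_jHU_j'$. Form the block-cyclic matrix with $\Psi_j$ in position $(j+1,j)$ modulo $r$. It has the form $F+UH^{\oplus r}U'$, and its $(rT)$-th power has $\Theta^T$ as a diagonal block. Lemmas B.1 and B.2 give (c).

*(c) ⇒ (a).* Define
$$\Gamma_0=H,\qquad \Gamma_{l+1}=\Gamma_l\oplus\Xi(\Gamma_l)^{\oplus h},\qquad M=\bigoplus_{l<\ell}\Gamma_l^{\oplus h}.$$
Lemma B.3 lets us replace each $\Gamma_{l+1}$ by $2h+1$ copies of $\Gamma_l$. Repeating this gives $\mathcal E_r=\mathcal T(H^{\oplus r})\subseteq\mathcal T(M)$. By Lemma B.1, it suffices to implement in one generation step an arbitrary map
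$$q\mapsto Fq+\sum_{l<\ell,\ i\le h}U_{l,i}\Gamma_lU_{l,i}'\,q .$$

We use the following blocks of rows:

- a *data* block, which holds the examples;
- a *state* block, which holds $q$ in the last token;
- for each $l\le\ell-2$ and $i\le h$, a *flag* block and a *copy* block, each of the size of $\Gamma_l$;
- a *constant* block, as large as the state and all copy blocks together.

The prompt consists of the standard basis vectors of the flag blocks and of the constant block. Let $\mathcal A_l$ consist of the data block and the flag and copy blocks with first index below $l$. We maintain the following invariant before layer $l$. The context Gram matrix is the direct sum of $\Gamma_l$ on $\mathcal A_l$, the identity on the remaining flag blocks and the constant block, and zero elsewhere. This holds for $l=0$.

For $l\le\ell-2$, let $W_i$ send a token to the vector $\mathrm{flag}_{l,i}+U_{l,i}'\cdot\mathrm{state}$, placed in $\mathcal A_l$. Let $V_i$ send $\mathcal A_l$ identically to the copy block $(l,i)$. The only context tokens that change are the basis vectors $e_j$ of the flag blocks $(l,i)$. They become $(e_j,\Gamma_le_j)$, with Gram matrix $\Xi(\Gamma_l)$, so the invariant is preserved. The last token has no flags, and it receives $\Gamma_lU_{l,i}'q$ in its copy block $(l,i)$.

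In layer $\ell-1$, head $i$ adds $U_{\ell-1,i}\Gamma_{\ell-1}U'_{\ell-1,i}q$ to the state. In addition, $W_1$ sends the state and copy blocks to the constant block, where the Gram matrix is the identity. So $V_1$ can add any linear function of those blocks to the token. Let it add $(F-I)q+\sum_{l\le\ell-2,\,i}U_{l,i}\,\mathrm{copy}_{l,i}$ to the state and cancel the copy blocks. The generated token has the required state and is zero elsewhere. □

*Proof of Theorem 3.2.* Freeze the entries of $H$ outside its leading $k\times k$ block $H'$. Then $H^{\oplus r}=M_0+U(H')^{\oplus r}U^\top$ with constant $M_0$ and $U$. By Lemmas B.1 and B.2, $f$ lies in $\mathcal E_r$ as a function of $H'$. We may therefore assume $k=n$.

Multiplication by $\det^m$ maps $\mathcal P_\mu$ onto $\mathcal P_{\mu+(m^n)}$. Row $2r+1$ of the latter diagram has at least $m>r$ boxes. Hence, for every polynomial $p$,
$$\langle p,\det(\partial)^mf\rangle=\langle\det{}^m\cdot p,\,f\rangle=0 .\qquad\square$$

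### B.3 IMPLICIT COT

For $H\in\mathrm{Sym}_{3j}$, written in $j\times j$ blocks, define $\Phi(H)=H_{12}H_{33}H_{21}\in\mathrm{Sym}_j$.

**Lemma B.4.** *For all $j,m\ge1$ there is $\gamma\ne0$ such that $\langle\det_{3j}^m,\,p\circ\Phi\rangle=\gamma\,\langle\det_j^m,p\rangle$ for every homogeneous polynomial $p$ of degree $jm$ on $\mathrm{Sym}_j$.*

*Proof.* For $g\in SL_j$, let $\hat g=g\oplus I\oplus I$. Then $\Phi(\hat g^\top H\hat g)=g^\top\Phi(H)g$, and $\det_{3j}$ is invariant under $\hat g^\top$. So the left side is an $SL_j$-invariant linear functional of $p$. It equals $\langle p_0,p\rangle$ for an $SL_j$-invariant form $p_0$ of degree $jm$.

Every positive definite $Y$ equals $(\det Y)^{1/j}g^\top g$ for some $g\in SL_j$. Therefore $p_0=\gamma\det_j^m$, with $\gamma=p_0(I)$.

To see that $\gamma\ne0$, take $p=\det_j^m$. Then $p\circ\Phi=((\det H_{12})^2\det H_{33})^m$. Up to sign, this is $\det_{3j}^m$ with the blocks $H_{11},H_{22},H_{13},H_{23}$ set to zero. Its inner product with $\det_{3j}^m$ is nonzero by (2). □

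*Proof of Theorem 4.1.* (i) By (1), the matrices $G$ and $\Theta$ in loop $t=0,\dots,L-1$ have degree at most $3^t$. So the output has degree at most $(3^L-1)/2$. A diagram excluded from $\mathcal E_r$ has at least $(2r+1)(r+1)>(2r+1)^2/2\ge3^L/2$ boxes. The entries of the output thus lie in $\mathcal E_r$, and Theorem 3.1 applies.

(ii) Put
$$a=\lfloor L/2\rfloor,\qquad k=3^a,\qquad m=(3^{L-a}-1)/2 .$$
Split the rows into blocks $0,\dots,L$ of size $n$, with inclusion maps $\iota_t$. Set
$$A=\iota_0,\quad B=\iota_ae_1,\quad V=\sum_{t<L}\iota_{t+1}\iota_t^\top,\quad W=\sum_{t<L}\iota_tK_t\iota_t^\top,$$
and read out the first coordinate of block $L$. For $t<a$, split the first $3^{a-t}$ coordinates into three equal groups, and let $K_t$ be the identity in block $(2,3)$ and zero elsewhere. For $t\ge a$, let $K_t=e_1e_1^\top$.

By induction from (1), the context Gram matrix $G_t$ is supported on blocks $0,\dots,t$. Its part of degree $3^t$ is $\iota_tH_t\iota_t^\top$, where
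$$H_0=H,\qquad H_{t+1}=H_tK_tH_tK_t^\top H_t .$$
For $t<a$, the leading block of $H_{t+1}$ of size $3^{a-t-1}$ is $\Phi$ applied to the leading block of $H_t$ of size $3^{a-t}$. So $s=(H_a)_{11}$ results from applying $\Phi$ a total of $a$ times to the leading $k\times k$ block of $H$. For $t\ge a$ we have $(H_t)_{11}=s^{3^{t-a}}$.

The last token $q$ does not move during the first $a$ loops, because $Wq$ lies in block $a$. In each loop $t\ge a$, its highest-degree part passes from block $t$ to block $t+1$, and the first coordinate of that part is multiplied by $(H_t)_{11}$. Hence
$$f=s^m+(\text{terms of degree less than }km).$$
The operator $\det_k(\partial)^m$ has order $km$, so it sends $f$ to the constant $\langle\det_k^m,s^m\rangle$. Applying Lemma B.4 $a$ times, starting from $p(Y)=Y^m$ on $\mathrm{Sym}_1$, shows that this constant is nonzero.

For either parity of $L$, the hypothesis on $(2h+1)^\ell$ gives $2r+1\le k$ and $r+1\le m$. Theorem 3.1 and Lemma C.1(i) now give the positive gap. Finally, $\det_k(\partial)^mf$ depends polynomially on the parameters. It is nonzero for the choice above, so it is nonzero for almost every choice. □

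*Proof of Theorem 4.2.* First consider a time-varying recursion
$$q_{t+1}=(F_t+UHU')q_t,\qquad 0\le t<L .$$
Let the state hold $w$, an accumulator and two registers in $\mathbb R^n$. Let $UHU'$ add $H$ times the first register to the second. The maps $F_t$ can clear registers and move single coordinates. Placing a scalar in coordinate $j$ of the otherwise empty first register, and then reading coordinate $i$ of the second, multiplies that scalar by $H_{ij}$. In this way the recursion accumulates the monomials of $Q(H)w$ one at a time.

To implement the recursion, use tokens $(z,q,\tau,\kappa)$. The blocks $\tau$ and $\kappa$ each consist of $L+1$ slots of the size of $q$, numbered from $0$. Examples occupy the $z$ block, and the last token occupies the $q$ block. The prompt consists of the standard basis of the $\kappa$ block, together with the vectors
$$\tau_j=(e_j,\ (F_0-I)e_j,\ \dots,\ (F_{L-1}-I)e_j)$$
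in the $\tau$ block, one for each coordinate $j$ of the state. Let $\Sigma$ fix slot $0$ and shift slots $1,\dots,L$ left by one, filling with zero. Define
$$W(z,q,\tau,\kappa)=(U'q,\ 0,\ (q,0,\dots,0),\ \tau),$$
$$V(z,q,\tau,\kappa)=(0,\ Uz+\tau^{(1)},\ (\Sigma-I)\kappa,\ 0),$$
where $\tau^{(1)}$ is slot $1$ of $\tau$.

In every loop, the context Gram matrix is $H\oplus0\oplus\sum_j\tau_j\tau_j^\top\oplus I$. The examples and the $\kappa$ tokens stay fixed, and each $\tau_j$ becomes $\Sigma\tau_j$. In loop $t$, the last token receives $UHU'q+\sum_j\tau_j^{(1)}q_j=UHU'q+(F_t-I)q$ in its $q$ block, as required. □

## C RISK BOUNDS

Let $X$ have rows $x_i^\top$, and write $S=X^\top X$, $b=X^\top y$ and $c=y^\top y$ for the blocks of $H$. Given $X$ and $\sigma^2=s_j$, the vector $y$ is $N(0,XX^\top+s_jI)$. Up to a constant, its log-likelihood is
$$\Lambda_j(H)=-\tfrac12\Big[(N-d)\log s_j+\log\det(S+s_jI)+\frac{c-b^\top(S+s_jI)^{-1}b}{s_j}\Big].$$
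The density of the data is thus a positive continuous function of $H$. Since $N\ge n$, Lemma D.4 shows that $H$ has a positive continuous density $\pi$ on the positive definite cone $\Omega$.

**Lemma C.1.** *(i) Let $2r+1\le k\le n$, $m\ge r+1$ and $\mathcal D=\det_k(\partial)^m$. If $f\in L^2(\pi)$ is smooth on $\Omega$ and $\mathcal Df\not\equiv0$, then $\inf_{g\in\mathcal E_r}\mathbb E(f-g)^2>0$.*

*(ii) Polynomials in $H$ are dense in $L^2(\pi)$.*

*Proof.* (i) Choose $\psi\in C_c^\infty(\Omega)$ with $\int\psi\,\mathcal Df\ne0$. For $g\in\mathcal E_r$, Theorem 3.2 and integration by parts give
$$\Big|\int\psi\,\mathcal Df\Big|^2=\Big|\int(f-g)\,\mathcal D\psi\Big|^2\le\mathbb E(f-g)^2\int\frac{(\mathcal D\psi)^2}{\pi}.$$
The last integral is finite and does not depend on $g$.

(ii) Since $|y_i|\le(\|\beta\|^2+\|x_i\|^2)/2+|\xi_i|$, the norm of the data has a finite exponential moment. By Lemma D.4, polynomials in $(X,y)$ are dense in $L^2$. The law of the data is invariant under $(X,y)\mapsto(OX,Oy)$ for $O\in O(N)$. Averaging over $O$ is therefore an $L^2$ contraction. It fixes functions of $H$, and by Lemma D.4 it turns polynomials in $(X,y)$ into polynomials in $H$. □

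*Proof of Corollary 4.3.* Here $2r+1\le n$. Lemma C.1(i), applied to $\det^{r+1}$, shows that $\mathcal E_r$ is not dense in $L^2(\pi)$. Take a unit vector orthogonal to $\mathcal E_r$. Approximate it by a polynomial $f$ using Lemma C.1(ii), and compute $f$ using Theorem 4.2. □

*Proof of Theorem 5.1.* Let $\hat\beta_j=(S+s_jI)^{-1}b$, let $\varphi=\Lambda_1-\Lambda_2$, and let $\varsigma(t)=1/(1+e^{-t})$. The posterior mean is
$$\beta^*=\hat\beta_2+\varsigma(\varphi)(\hat\beta_1-\hat\beta_2).$$
It lies in $L^2$ by Jensen's inequality. In both tasks, the excess risk equals $\mathbb E\|Q(H)-\beta^*\|^2$, with $Q$ viewed as a vector in $\mathbb R^d$. Lemma C.1(ii) and Theorem 4.2 give (iii). If $(2h+1)^\ell\ge d+2$, then $2r\ge n$ and $\mathcal E_r$ contains every polynomial. This gives the sufficiency in (i).

For necessity, let $s_1<s_2$ and $2r+1\le n$. Put $\mathcal D=\det_n(\partial)^{r+1}$, which has order $\nu=n(r+1)$. Let $u$ be the first coordinate of $\hat\beta_1-\hat\beta_2$. The functions $u$ and $\hat\beta_2$ do not depend on $c$. Neither do the derivatives of $\varphi$, because $\varphi$ is a function of $(S,b)$ plus a nonzero constant times $c$. The first coordinate $\beta_1^*$ therefore satisfies
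$$\mathcal D\beta^*_1=a(S,b)+\sum_{j=0}^{\nu}a_j(S,b)\,\varsigma^{(j)}(\varphi),\qquad a_\nu=u\cdot\det(\partial\varphi)^{r+1}.$$
At $b=0$, the matrix
$$\partial\varphi=\tfrac12\big[(S+s_2I)^{-1}-(S+s_1I)^{-1}\big]\oplus\tfrac12\big(s_2^{-1}-s_1^{-1}\big)$$
is negative definite. Also, $u$ is a nonzero linear function of $b$. So we can fix $S\succ0$ and a small $b$ with $a_\nu\ne0$.

Since $\varsigma'=\varsigma(1-\varsigma)$, the derivative $\varsigma^{(j)}$ is a polynomial in $\varsigma$ of degree exactly $j+1$. At our fixed $(S,b)$, the function $\mathcal D\beta_1^*$ is thus a nonzero polynomial in $\varsigma(\varphi)$. As $c$ ranges over $(b^\top S^{-1}b,\infty)$, the matrix $H$ stays in $\Omega$ and $\varsigma(\varphi)$ takes infinitely many values. Hence $\mathcal D\beta_1^*\not\equiv0$. Theorem 3.1 and Lemma C.1(i) complete the proof of (i).

For (ii), write $s=s_1=s_2$. The entries of $S^jb$ are entries of $(HK)^jH$ with $K=I_d\oplus0$, so they lie in $\mathcal E_1\subseteq\mathcal E_r$. Since $\mathbb E[bb^\top\mid X]=S^2+sS$, the predictor $p(S)b$ has excess risk
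$$\mathbb E\operatorname{tr}\big[(p(S)-(S+sI)^{-1})^2(S^2+sS)\big].$$
This is the squared $L^2$ distance from $p(t)$ to $1/(t+s)$ under a measure on $[0,\infty)$ with a finite exponential moment. By Lemma D.4, it can be made arbitrarily small. □

## D SUPPLEMENTARY LEMMAS

The following facts are standard. For the representation theory, see Macdonald (1995, Chapters I and VII), Goodman & Wallach (2009, Chapter 5), and Faraut & Korányi (1994, Chapter XI). All the representations involved are defined over $\mathbb R$, and the irreducible ones are absolutely irreducible.

**Lemma D.1** (Cauchy and Murnaghan–Nakayama). *Under $M\mapsto gMg'$, the forms of degree $j$ on $\nu\times\nu$ matrices are the direct sum of pairwise non-isomorphic irreducible spaces $\mathcal M_\lambda$. Here $\lambda$ ranges over partitions of $j$ with at most $\nu$ rows, and $\mathcal M_\lambda$ is spanned by the matrix coefficients of the representation of highest weight $\lambda$. The characters satisfy*
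$$\operatorname{tr}M^j=\sum_{0\le b<\min(j,\nu)}(-1)^b\chi_{(j-b,1^b)}(M).$$
*The partitions $(j-b,1^b)$ are called hooks.*

**Lemma D.2** (Pieri). *Tensoring an irreducible polynomial representation with $\mathrm{Sym}^a$ gives the sum of all diagrams obtained by adding $a$ boxes, no two in one column. For $\Lambda^b$, one adds $b$ boxes, no two in one row. Diagrams with more rows than the dimension are discarded.*

**Lemma D.3.** *Under $(g\cdot f)(H)=f(g^\top Hg)$, the polynomials on $\mathrm{Sym}_n$ decompose as $\bigoplus_\lambda\mathcal P_\lambda$. The space $\mathcal P_\lambda$ is irreducible of highest weight $2\lambda$ and consists of forms of degree $|\lambda|$. The Fischer product $\langle p,f\rangle=(p(\partial)f)(0)$ is an inner product in which distinct monomials are orthogonal, as are distinct spaces $\mathcal P_\lambda$. It satisfies $\langle g\cdot p,f\rangle=\langle p,g^\top\cdot f\rangle$ and $\langle pq,f\rangle=\langle q,p(\partial)f\rangle$. In particular, if $f\ne0$ is obtained from $p$ by setting some variables to zero, then*
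$$\langle p,f\rangle=\langle f,f\rangle>0.\tag{2}$$

**Lemma D.4.** *Let $Z\in\mathbb R^{n\times N}$ with $N\ge n$.*

*(i) If $Z$ has density $\phi(ZZ^\top)$, then $H=ZZ^\top$ has density proportional to $\phi(H)\det(H)^{(N-n-1)/2}$ on $\Omega$ (Anderson, 2003, Section 13.3).*

*(ii) A polynomial in $Z$ that is invariant under $Z\mapsto ZO$ for all $O\in O(N)$ is a polynomial in $ZZ^\top$.*

*(iii) If a measure $\mu$ on a Euclidean space satisfies $\int e^{\epsilon\|x\|}d\mu<\infty$ for some $\epsilon>0$, then polynomials are dense in $L^2(\mu)$.*

Part (ii) is the first fundamental theorem for the orthogonal group. Part (iii) holds because, if $u$ is orthogonal to all polynomials, the Fourier transform of $u\,d\mu$ is analytic near the real space and has zero Taylor series at the origin.
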